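# BOUNDED MULTIPLIERS FOR CONVEX ISOPERIMETRIC CONTINUOUS-TIME PROBLEMS: NONDEGENERACY, GENERICITY AND THE HÖLDER EXPONENT 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the maximization of an integral functional over $L_\infty([0,T],\mathbb R^n)$ under integral and phase inequality constraints, with data that are convex in the state and possibly nonsmooth. We show that the regularity condition of Vicanović (2023) does not guarantee essentially bounded multipliers, and we obtain them under a new nondegeneracy condition. If the phase constraints are $2/3$-Hölder continuous in time, this condition holds for almost every affine perturbation of them, for all objectives and integral constraints of the same class at once. For every smaller exponent, bounded multipliers can fail to exist on an open set of perturbations.

**Keywords:** Continuous-time programming, isoperimetric problems, reverse convex constraints, bounded multipliers, genericity.

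**MSC:** 90C30, 90C31, 90C46.

## 1. INTRODUCTION

The subject of this paper is the problem

$$\begin{aligned}
&\text{maximize}\quad \mathcal J(x(\cdot))=\int_0^T f(t,x(t))\,dt\\
&\text{subject to}\quad \int_0^T h_i(t,x(t))\,dt\ge 0,\quad i\in I=\{1,\dots,m\},\\
&\qquad g_j(t,x(t))\ge 0,\quad j\in J=\{1,\dots,k\},\quad\text{a.e. in }[0,T],\\
&\qquad x(\cdot)\in L_\infty([0,T],\mathbb R^n),
\end{aligned}\tag{P}$$

where $f,h_i,g_j:[0,T]\times\mathbb R^n\to\mathbb R$ are convex in the second variable. Theorem 6 of Vicanović [1] states that a global maximizer has multipliers $u\in\mathbb R^m$ and $v\in L_\infty([0,T],\mathbb R^k)$, provided that Slater's condition holds and a linearized system is regular. Example 13 below shows that these hypotheses do not suffice. We look for a hypothesis that does suffice and that almost all problems satisfy.

Integral constraints alone are covered by the theory of Lyapunov problems [2]. Continuous-time programs go back to Bellman [3]. For convex data, the works [1, 5] rely on the theorem of the alternative of Arutyunov, Zhukovskiy and Marinković [4]. For smooth data without integral constraints, multipliers have been obtained under Mangasarian–Fromovitz and constant rank conditions [6, 7], and most recently under AKKT-regularity [8]. At a fixed time the phase constraints of (P) are reverse convex, and it is classical that such constraints need no qualification [9, 10]. The difficulty is to bound the multipliers uniformly in $t$.

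In finite dimensions, standard qualifications hold for almost every perturbation of sufficiently smooth or definable constraints; see Spingarn and Rockafellar [11] and Bolte, Hochart and Pauwels [12]. This does not carry over to (P), which contains a one-parameter family of constraint systems. In such families the Mangasarian–Fromovitz condition can fail in a stable way, as is known from Jongen, Jonker and Twilt [13]. In fact, no qualification that yields bounded multipliers for all $C^1$ objectives is generic (Example 14).

We prove three results for convex data.

- Theorem 9 gives the conclusion of [1] under a derivative-free nondegeneracy condition and a weaker Slater condition. It also covers local maximizers, and adds a maximum condition and complementary slackness for the integral constraints. Without Slater's condition it holds in Fritz John form.
- Theorem 10 shows that, if the $g_j$ are $2/3$-Hölder in $t$, then the constraints $g_j(t,x)\ge\langle a,x\rangle+c_j$ are nondegenerate for almost every $(a,c)\in\mathbb R^n\times\mathbb R^k$. The exceptional set does not depend on $f$, on the $h_i$ or on the maximizer.
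- Theorem 12 shows that the exponent $2/3$ cannot be lowered.

The main tools are the Knaster–Kuratowski–Mazurkiewicz lemma and a Sard-type lemma for Hölder families of convex functions. Section 2 defines nondegeneracy and develops these tools. Section 3 contains the theorems and examples.

## 2. PRELIMINARIES

Inequalities between vectors are componentwise. We write $B(x,r)$ for the closed Euclidean ball, $e_1,\dots,e_n$ for the standard basis, $\partial$ for the convex subdifferential, and $|E|$ for the Lebesgue outer measure of a set $E$. We use three classical facts.

**Theorem 1.**

(i) *(Lyapunov, see [2]) If $w\in L_1([0,T],\mathbb R^d)$ and $0\le\sigma\le1$, then $\int_E w\,dt=\sigma\int_0^T w\,dt$ for some measurable $E$.*

(ii) *(Measurable selection [15, Theorems III.22 and III.23]) If $D\subset[0,T]\times\mathbb R^d$ belongs to the product of the Lebesgue and Borel $\sigma$-algebras, then its projection $E$ to $[0,T]$ is measurable, and $D$ contains the graph of a measurable map $E\to\mathbb R^d$.*

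(iii) *(Knaster–Kuratowski–Mazurkiewicz [14]) Let $\Delta$ be the simplex of probability vectors on a nonempty finite set $S$, and let $K_j\subset\Delta$, $j\in S$, be closed. If every $\mu\in\Delta$ lies in some $K_j$ with $\mu_j>0$, then $\bigcap_{j\in S}K_j\neq\emptyset$.*

**Definition 2.** *Let $\gamma=(\gamma_j)_{j\in J}$ consist of finite convex functions on $\mathbb R^n$, let $\gamma(x)\ge0$, and put $A=\{j:\gamma_j(x)=0\}$. The pair $(\gamma,x)$ is nondegenerate if every nonempty $S\subset A$ with at most $n$ elements has one of the following properties:*

(a) *the system $\gamma_j(y)<0$, $j\in S$, has a solution;*

(b) *$S=A$, and $x$ is the only solution of the system $\gamma_j(y)\le0$, $j\in S$.*

For differentiable functions, (a) with $S=A$ is the Mangasarian–Fromovitz condition. That condition fails in case (b), but the multipliers remain under control.

**Lemma 3.** *Let $\gamma^\nu$ be $k$-tuples of finite convex functions converging locally uniformly to $\gamma$, let $x_\nu\to x$, and let $(\gamma,x)$ be nondegenerate. Suppose that $(p_\nu)$ is bounded, $r>0$, and $x_\nu$ maximizes $\langle p_\nu,\cdot\rangle$ on $\{y\in B(x_\nu,r):\gamma^\nu(y)\ge0\}$. Let $\xi_j^\nu\in\partial\gamma_j^\nu(x_\nu)$. Then there is a bounded sequence $v^\nu\in\mathbb R^k_+$ with*

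$$p_\nu+\sum_{j\in J}v_j^\nu\xi_j^\nu=0,\qquad v_j^\nu\gamma_j^\nu(x_\nu)=0,\quad j\in J.\tag{1}$$

*Proof.* We begin with the classical argument of [9]. Suppose that $\langle\xi_j^\nu,d\rangle\ge0$ for all $j$ with $\gamma_j^\nu(x_\nu)=0$. By convexity, $\gamma^\nu(x_\nu+sd)\ge0$ for small $s>0$, so $\langle p_\nu,d\rangle\le0$. Farkas' lemma gives a solution $v^\nu\ge0$ of (1). By Carathéodory's theorem, we can choose it so that the vectors $\xi_j^\nu$ with $v_j^\nu>0$ are linearly independent.

Assume that this sequence is unbounded. After passing to a subsequence, the support $S$ of $v^\nu$ is fixed and

$$\|v^\nu\|\to\infty,\qquad v^\nu/\|v^\nu\|\to w,\qquad \xi_j^\nu\to\xi_j\in\partial\gamma_j(x).$$

The set $S\subset A$ is nonempty and has at most $n$ elements. From (1) we get $\sum_{j\in S}w_j\xi_j=0$, so $\sum_{j\in S}w_j\gamma_j\ge0$ on $\mathbb R^n$. Thus $S$ fails (a) and must satisfy (b).

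Choose a finite $\tau\in(0,r)$ such that $\gamma_j>0$ on $B(x,2\tau)$ for all $j\notin A=S$. Take $\nu$ so large that $\gamma_j^\nu>0$ on $B(x_\nu,\tau)$ for these $j$. By linear independence there are vectors $d_j$, $j\in S$, with $\langle\xi_j^\nu,d_j\rangle=-1$ and $\langle\xi_i^\nu,d_j\rangle=0$ for $i\in S\setminus\{j\}$. For $\mu$ in the simplex $\Delta$ over $S$, put

$$d(\mu)=\sum_{j\in S}\mu_jd_j\ne0,\qquad y(\mu)=x_\nu+\tau\frac{d(\mu)}{\|d(\mu)\|}.$$

By (1), $\langle p_\nu,d(\mu)\rangle=\sum_{j\in S}\mu_jv_j^\nu>0$. Since $x_\nu$ is a maximizer, $\gamma_j^\nu(y(\mu))<0$ for some $j$, necessarily in $S$. For this index $\mu_j>0$, because $\mu_j=0$ would give

$$\gamma_j^\nu(y(\mu))\ge\langle\xi_j^\nu,y(\mu)-x_\nu\rangle=0.$$

Hence Theorem 1(iii) applies to the sets $K_j=\{\mu:\gamma_j^\nu(y(\mu))\le0\}$. It yields a point $y_\nu$ with $\|y_\nu-x_\nu\|=\tau$ and $\gamma_j^\nu(y_\nu)\le0$ for all $j\in S$. Any cluster point of $(y_\nu)$ contradicts (b). □

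The next lemma is the source of the exponent $2/3$. Square-root stability of gradients of convex functions is a known phenomenon, see for instance [16]. Treating separately a null set and the points of higher differentiability follows the pattern of endpoint Sard theorems [17].

**Lemma 4.** *Let $Q=B(0,R)$, and let $\varphi:[0,T]\times Q\to\mathbb R$ be continuous, with $|\varphi(t,y)-\varphi(t',y)|\le L|t-t'|^{2/3}$ for some $L>0$. Put*

$$U(t,a)=\max_{y\in Q}\big(\langle a,y\rangle-\varphi(t,y)\big),$$

*and let $Y(t,a)$ be the set of maximizers. Then almost every $a\in\mathbb R^n$ has the following property. Whenever $\ell:[0,T]\times Q\to\mathbb R$ satisfies*

$$|\ell(t,y)-\ell(t',y')|\le L'\big(|t-t'|^{2/3}+\|y-y'\|\big)$$

*for some $L'$, the set*

$$\Gamma=\{(U(t,a),\ell(t,y)):t\in[0,T],\ y\in Y(t,a)\}$$

*has planar measure zero.*

*Proof.* The function $U$ is $2/3$-Hölder in $t$ with constant $L$. It is convex and $R$-Lipschitz in $a$, and $Y(t,a)\subset\partial_aU(t,a)$.

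*Step 1: choice of $a$.* Define the lower semicontinuous functions

$$M_i(t,a)=\sup_{s>0}\frac{U(t,a+se_i)+U(t,a-se_i)-2U(t,a)}{s^2},\qquad M=1+\max_iM_i.$$

On a line parallel to $e_i$, the second derivative of $U(t,\cdot)$ is a positive measure $\sigma$ of mass at most $2R$. The quotient above is at most $\sigma((a_i-s,a_i+s))/s$. By the Hardy–Littlewood inequality for measures [18, Theorem 7.4], the part of the line where $M_i>z$ has length at most $12R/z$. Therefore $\sqrt M$ is integrable on bounded subsets of $[0,T]\times\mathbb R^n$.

Let $G$ be the Borel set of points $(t,a)$ at which all partial derivatives $\partial U/\partial a_i$ exist and

$$U(t,a+se_i)-U(t,a-se_i)-2s\frac{\partial U}{\partial a_i}(t,a)=o(s^2),\quad s\downarrow0,\quad i=1,\dots,n.\tag{2}$$

A convex function of one variable has a second-order Taylor expansion almost everywhere, so the complement of $G$ is null. By Fubini's theorem, almost every $a$ satisfies

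$$\int_0^T\sqrt{M(t,a)}\,dt<\infty,\qquad (t,a)\in G\ \text{ for a.e. }t.$$

Fix such an $a$, and then $\ell$. Let $\Gamma(E)$ be the part of $\Gamma$ produced by times $t\in E$. Below, $C$ denotes constants depending only on $n,T,L,L'$.

*Step 2: null sets of times.* Let $W\subset[0,T]$ be an interval of length $\rho>0$, put $\delta=L\rho^{2/3}$, and take $t\in W$ with $M(t,a)<\infty$. For $t'\in W$, $y\in Y(t',a)$ and $s>0$, the subgradient inequality gives

$$U(t,a)-U(t,a-se_i)-2\delta\le sy_i\le U(t,a+se_i)-U(t,a)+2\delta.$$

With $s=\sqrt{\delta/M(t,a)}$, this confines $y_i$ to an interval of length at most $5\sqrt{\delta M(t,a)}$ that does not depend on $t'$ or $y$. So $\Gamma(W)$ lies in a rectangle with sides $L\rho^{2/3}$ and $C\rho^{1/3}\sqrt{M(t,a)}$. Averaging over $t\in W$, we obtain

$$|\Gamma(W)|\le C\int_W\sqrt{M(t,a)}\,dt.$$

A null set $E\subset[0,T]$ can be covered by disjoint intervals of arbitrarily small total length. By absolute continuity of the integral, $|\Gamma(E)|=0$.

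*Step 3: the remaining times.* If $(t,a)\in G$, then $Y(t,a)$ consists of the single point $y(t)=\nabla_aU(t,a)$. Fix $\varepsilon>0$. For $q\in\mathbb N$, let $E_q$ be the set of such $t$ for which the left side of (2) has modulus at most $2\varepsilon s^2$ for all $i$ and all $0<s\le1/q$. With $W$ and $\delta$ as above, $t,t'\in E_q\cap W$ and $0<s\le 1/q$, we have

$$2s\,|y_i(t)-y_i(t')|\le2\delta+4\varepsilon s^2.$$

For small $\rho$ we may take $s=\sqrt{\delta/\varepsilon}$, which gives $|y_i(t)-y_i(t')|\le3\sqrt{\varepsilon\delta}$. Hence

$$|\Gamma(E_q\cap W)|\le C\big(\rho^{4/3}+\sqrt\varepsilon\,\rho\big).$$

Summing over a uniform partition of $[0,T]$ and letting $\rho\to0$ yields $|\Gamma(E_q)|\le C\sqrt\varepsilon$. The sets $E_q$ increase to a set of full measure, and Lebesgue outer measure is continuous along increasing sequences. Together with Step 2, this gives $|\Gamma|\le C\sqrt\varepsilon$ for every $\varepsilon>0$. □

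## 3. NECESSARY OPTIMALITY CONDITIONS

Throughout this section we assume:

**(H)** The functions $f,h_i,g_j$ are measurable in $t$, convex in $x$, and bounded on bounded subsets of $[0,T]\times\mathbb R^n$.

Up to a null set of times, these are the standing assumptions of [1]. They imply that the data are Lipschitz in $x$ on bounded sets, uniformly in $t$. We write $g=(g_j)_{j\in J}$ and allow $I=\emptyset$.

**Definition 5.** *Let $0<r\le\infty$. A feasible $\hat x(\cdot)$ is an $r$-maximizer of (P) if $\mathcal J(x)\le\mathcal J(\hat x)$ for all feasible $x(\cdot)$ with $\|x-\hat x\|_\infty\le r$. Global maximizers correspond to $r=\infty$.*

For $(\lambda,u)\in\mathbb R\times\mathbb R^m$ and $v\in\mathbb R^k$, put

$$H(t,y)=\lambda f(t,y)+\sum_{i\in I}u_ih_i(t,y),\qquad \mathcal L(t,y,v)=H(t,y)+\sum_{j\in J}v_jg_j(t,y).$$

**Definition 6.** *A bounded multiplier for an $r$-maximizer $\hat x$ is a triple $(\lambda,u,v(\cdot))\in\mathbb R\times\mathbb R^m\times L_\infty([0,T],\mathbb R^k)$ such that, for a.e. $t$,*

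1. *$\lambda\ge0$, $u\ge0$, $(\lambda,u)\ne0$ and $v(t)\ge0$;*
2. *$u_i\int_0^Th_i(s,\hat x(s))\,ds=0$ for $i\in I$, and $v_j(t)g_j(t,\hat x(t))=0$ for $j\in J$;*
3. *$\mathcal L(t,y,v(t))\ge\mathcal L(t,\hat x(t),v(t))$ for all $y\in\mathbb R^n$;*
4. *$H(t,y)\le H(t,\hat x(t))$ for all $y\in B(\hat x(t),r)$ with $g(t,y)\ge0$.*

For $\lambda=1$, conditions 1–3 contain the conclusion of [1, Theorem 6]. The integral constraints are handled by the standard argument for Lyapunov problems [2].

**Lemma 7.** *For every $r$-maximizer $\hat x$ there is a nonzero $(\lambda,u)\ge0$ that satisfies condition 4 and the first part of condition 2.*

*Proof.* Let $D$ be the set of $x\in L_\infty$ that satisfy the phase constraints and $\|x-\hat x\|_\infty\le r$. A function that equals one element of $D$ on a measurable set and another on its complement again belongs to $D$. By Theorem 1(i), the set of vectors

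$$\Big(\mathcal J(x)-\mathcal J(\hat x),\ \int_0^Th_1(t,x(t))\,dt,\ \dots,\ \int_0^Th_m(t,x(t))\,dt\Big),\qquad x\in D,$$

is therefore convex. It does not meet the open positive orthant, so some nonzero $(\lambda,u)\ge0$ has a nonpositive inner product with all these vectors. Taking $x=\hat x$ gives the first part of condition 2. Consequently

$$\int_0^TH(t,x(t))\,dt\le\int_0^TH(t,\hat x(t))\,dt,\qquad x\in D.\tag{3}$$

For $R\in\mathbb N$, apply Theorem 1(ii) to the set of $(t,y)$ with

$$\|y\|\le R,\quad y\in B(\hat x(t),r),\quad g(t,y)\ge0,\quad H(t,y)>H(t,\hat x(t)).$$

If its projection had positive measure, a measurable selection, extended by $\hat x$, would contradict (3). This proves condition 4. □

**Definition 8.** *Condition (ND) holds along a feasible $\hat x$ if there is a null set $\mathcal N\subset[0,T]$ such that $(\gamma,x)$ is nondegenerate whenever $t_\nu\notin\mathcal N$, $\hat x(t_\nu)\to x$, and $g(t_\nu,\cdot)\to\gamma$ locally uniformly.*

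*Condition (SC) holds for an $r$-maximizer $\hat x$ if some $x^0\in L_\infty$ with $\|x^0-\hat x\|_\infty\le r$ satisfies $g(t,x^0(t))\ge0$ a.e. and $\int_0^Th_i(t,x^0(t))\,dt>0$ for all $i\in I$.*

The Slater condition of [1], where $r=\infty$, asks for strict pointwise inequalities for all $h_i$ and $g_j$. Condition (SC) asks for strictness only in the integral inequalities.

**Theorem 9.** *Assume (H), and let $\hat x$ be an $r$-maximizer of (P) along which (ND) holds. Then $\hat x$ has a bounded multiplier. If (SC) holds as well, one can take $\lambda=1$.*

*Proof.* Take $(\lambda,u)$ from Lemma 7. Enlarge $\mathcal N$ so that, outside it, $\hat x$ is bounded and both the phase constraints and condition 4 hold. Let $\Lambda(t)$ be the set of $v\in\mathbb R_+^k$ such that $v_jg_j(t,\hat x(t))=0$ for all $j$ and $\hat x(t)$ minimizes $\mathcal L(t,\cdot,v)$ on $\mathbb R^n$.

We claim that a single ball $B(0,K)$ meets $\Lambda(t)$ for all $t\notin\mathcal N$. Otherwise there are $t_\nu\notin\mathcal N$ with $\Lambda(t_\nu)\cap B(0,\nu)=\emptyset$. By (H) and the Arzelà–Ascoli theorem, along a subsequence $x_\nu=\hat x(t_\nu)$ converges and $\gamma^\nu=g(t_\nu,\cdot)$ converges locally uniformly. The limit pair is nondegenerate by (ND).

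Choose $p_\nu\in\partial_yH(t_\nu,x_\nu)$. These vectors are bounded by (H). For $y\in B(x_\nu,r)$ with $\gamma^\nu(y)\ge0$, condition 4 gives

$$\langle p_\nu,y-x_\nu\rangle\le H(t_\nu,y)-H(t_\nu,x_\nu)\le0.$$

Lemma 3 now provides a bounded sequence $v^\nu\ge0$ satisfying (1). Then $0\in\partial_y\mathcal L(t_\nu,x_\nu,v^\nu)$, so $v^\nu\in\Lambda(t_\nu)$. This contradiction proves the claim.

In the definition of $\Lambda(t)$ it suffices to compare $\hat x(t)$ with rational points. Hence the graph of $t\mapsto\Lambda(t)\cap B(0,K)$ is product measurable, and Theorem 1(ii) gives the required $v(\cdot)$.

Finally, suppose that (SC) holds and $\lambda=0$. Then $u\neq0$, and for $x=x^0$ the left side of (3) is positive while the right side is zero. So $\lambda>0$, and we divide the triple by $\lambda$. □

We next show that (ND) holds for almost all perturbations. For $(a,c)\in\mathbb R^n\times\mathbb R^k$, let $(\mathrm P_{a,c})$ be problem (P) with $g_j$ replaced by

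$$g_j^{a,c}(t,x)=g_j(t,x)-\langle a,x\rangle-c_j.$$

We call $g$ *$\theta$-Hölder in time* if for every $R$ there is $L$ such that

$$|g_j(t,x)-g_j(t',x)|\le L|t-t'|^\theta\quad\text{for all }t,t'\in[0,T],\ \|x\|\le R,\ j\in J.$$

**Theorem 10.** *Let $g$ satisfy (H) and be $2/3$-Hölder in time. There is a null set $Z\subset\mathbb R^n\times\mathbb R^k$, depending only on $g$, such that the following hold for every $(a,c)\notin Z$.*

(i) *The pair $(g^{a,c}(t,\cdot),x)$ is nondegenerate for every $t\in[0,T]$ and every $x$ with $g^{a,c}(t,x)\ge0$.*

(ii) *For all $f,h_1,\dots,h_m$ satisfying (H) and all $r$, every $r$-maximizer of $(\mathrm P_{a,c})$ has a bounded multiplier. If (SC) holds for $(\mathrm P_{a,c})$, one can take $\lambda=1$.*

*Proof.* The function $g$ is jointly continuous. Fix a nonempty $S\subset J$ and $R\in\mathbb N$, and let $Q=B(0,R)$. Put

$$F(t,a,c)=\min_{y\in Q}\max_{i\in S}g_i^{a,c}(t,y),$$

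and let $X(t,a,c)$ be the convex set of minimizers. Consider the following sets of parameters.

- $Z_0$ consists of those $(a,c)$ for which, at some $t$, we have $F(t,a,c)=0$ and $X(t,a,c)$ has more than one point.
- $Z_j$, for $j\in J\setminus S$, consists of those $(a,c)$ for which, at some $t$, we have $F(t,a,c)=0$ and $g_j^{a,c}(t,y)=0$ for some $y\in X(t,a,c)$.

These sets are projections of $\sigma$-compact sets, hence measurable. We show that they are null.

Fix $i_0\in S$ and change coordinates linearly by writing $c_i=c_i'+s$ for $i\in S$, with $c'_{i_0}=0$. For fixed $c'$, apply Lemma 4 to

$$\varphi(t,y)=\max_{i\in S}\big(g_i(t,y)-c_i'\big).$$

Then $F(t,a,c)=-U(t,a)-s$ and $X(t,a,c)=Y(t,a)$. Let $a$ have the property stated in that lemma.

For $j\in J\setminus S$, take $\ell(t,y)=g_j(t,y)-\langle a,y\rangle$. Then $(a,c)\in Z_j$ exactly when $(-s,c_j)\in\Gamma$, which holds only for a null set of pairs $(s,c_j)$. By Fubini's theorem, $Z_j$ is null.

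Next let $\Gamma_1,\dots,\Gamma_n$ be the null sets corresponding to the coordinate functions $\ell=y_1,\dots,y_n$. If $(a,c)\in Z_0$, then some $Y(t,a)$ with $U(t,a)=-s$ contains a nontrivial segment. So the vertical line through $(-s,0)$ meets one of the $\Gamma_i$ in a set of positive length. This happens only for a null set of $s$. By Fubini's theorem, $Z_0$ is null.

Let $Z$ be the union of all these sets over $S$ and $R$, and let $(a,c)\notin Z$. Suppose that $g^{a,c}(t,x)\ge0$ and that a nonempty set $S$ of active indices fails (a). Take an integer $R>\|x\|$. The convex function $\max_{i\in S}g_i^{a,c}(t,\cdot)$ is nonnegative and vanishes at $x$, so $F(t,a,c)=0$.

Since $(a,c)\notin Z_0$, the point $x$ is the only zero of this function in $Q$. By convexity it is the only zero in $\mathbb R^n$. Since $(a,c)\notin Z_j$ for $j\notin S$, no index outside $S$ is active at $x$. Thus (b) holds, and (i) is proved.

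For (ii), let $\hat x$ be feasible, and let $\mathcal N$ be the null set on which it violates a phase constraint. By compactness of $[0,T]$ and continuity of $g$, every limit pair in Definition 8 has the form $(g^{a,c}(t,\cdot),x)$ with $g^{a,c}(t,x)\ge0$. By (i), condition (ND) holds, and Theorem 9 applies. □

For global maximizers, Slater's condition can be removed in the same sense.

**Corollary 11.** *In Theorem 10, fix $(a,c)\notin Z$ and $h_1,\dots,h_m$, and replace the integral constraints by $\int_0^Th_i(t,x(t))\,dt\ge b_i$. For almost every $b\in\mathbb R^m$ and for all $f$ satisfying (H), every global maximizer has a bounded multiplier with $\lambda=1$, where $h_i-b_i/T$ takes the place of $h_i$.*

*Proof.* By Theorem 1(i), the set of $b$ for which the problem is feasible is convex, so its boundary is null. At its interior points (SC) holds with $r=\infty$. □

Below the exponent $2/3$, the existence of bounded multipliers itself ceases to be generic.

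**Theorem 12.** *Let $0<\theta<2/3$, $T=n=m=1$, $k=2$, $f(t,x)=-x$ and $h_1\equiv1$. There is a function $g$, convex and twice continuously differentiable in $x$ and $\theta$-Hölder in time, with the following property. For every $(a,c)$ in a neighbourhood of the origin, $(\mathrm P_{a,c})$ has a unique global maximizer and satisfies (SC), but no triple with $v\in L_\infty$ satisfies conditions 1–3.*

*Proof.* We construct $g_1$ so that, at each fixed $x$, its value and slope fill a square as $t$ varies.

*Step 1: building blocks.* Since $3\theta<2$, there is an integer $K\ge2$ such that

$$N=2(8K+1)(6K^2+1)\quad\text{satisfies}\quad(2N)^\theta\le K^2.$$

For $l\ge0$ put $\delta_l=K^{-2l}$, $\eta_l=(2K)^{-l}$ and $\omega_l=\eta_l/\delta_l$. Let $q_{l,0},\dots,q_{l,N-1}$ list, with repetitions, the functions

$$q(x)=z+\frac p{\omega_l}\sin(\omega_lx+\alpha),$$

where

$$\alpha\in\{0,\pi/2\},\qquad p\in\eta_{l+1}\mathbb Z,\ |p|\le2\eta_l,\qquad z\in\delta_{l+1}\mathbb Z,\ |z|\le3\delta_l.$$

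They satisfy

$$|q|\le5\delta_l,\qquad|q'|\le2\eta_l,\qquad|q''|\le2\cdot4^{-l}.\tag{4}$$

Given $x\in\mathbb R$, $|V|\le\delta_l$ and $|P|\le\eta_l$, one of these functions satisfies

$$|V-q(x)|\le\delta_{l+1},\qquad|P-q'(x)|\le\eta_{l+1}.$$

Indeed, first choose $\alpha$ with $|\cos(\omega_lx+\alpha)|\ge1/2$. Then choose $p$ nearest to $P/\cos(\omega_lx+\alpha)$, and finally $z$ nearest to $V-p\,\omega_l^{-1}\sin(\omega_lx+\alpha)$.

Apply this successively to the remainders. For every $x$ and every $(V,P)\in[-1,1]^2$, we obtain a sequence $(i_l)$ with

$$\sum_{l\ge0}q_{l,i_l}(x)=V,\qquad\sum_{l\ge0}q'_{l,i_l}(x)=P.\tag{5}$$

*Step 2: the constraints.* For each sequence $(i_l)$ in $\{0,\dots,N-1\}$, define

$$g_1(t,x)=2x^2+\sum_{l\ge0}q_{l,i_l}(x)\quad\text{at the time}\quad t=\sum_{l\ge0}\frac{2i_l}{(2N)^{l+1}}.$$

These times form a compact subset of $[0,1]$ containing $0$. If two sequences first differ at the index $l$, their times satisfy $|t-t'|\ge(2N)^{-l-1}$. By (4),

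$$|g_1(t,x)-g_1(t',x)|\le20K^{-2l}\le20(2N)^\theta|t-t'|^\theta.$$

Also $1\le\partial_x^2g_1\le7$, again by (4).

Extend $g_1$ affinely in $t$ across each gap of this compact set, and constantly in $t$ to the right of its last point. This preserves the bounds on $\partial_x^2g_1$ and at most triples the Hölder constant. Both $g_1$ and $\partial_xg_1$ are jointly continuous. Put $g_2(t,x)=2x$.

*Step 3: the multipliers.* Let $|a|<1$, and write $\zeta=c_2/(2-a)$ and $\gamma=g_1^{a,c}$. The phase constraints read $\gamma(t,x)\ge0$ and $x\ge\zeta$. Their least solution $\hat x(t)$ is bounded and lower semicontinuous in $t$, so $\hat x$ is the unique global maximizer. Condition (SC) holds because $h_1\equiv1$.

For $(a,c)$ near the origin we have $|a\zeta+c_1-2\zeta^2|<1/2$ and $|a-4\zeta|<1$. Let $0<\varepsilon<1/2$. By (5) at $x=\zeta$, there is a time at which $\gamma(t,\zeta)=-\varepsilon$ and $\partial_x\gamma(t,\zeta)=0$. Hence, on an interval of positive length,

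$$-2\varepsilon<\gamma(t,\zeta)<0,\qquad|\partial_x\gamma(t,\zeta)|<\sqrt\varepsilon.$$

On this interval $d=\hat x(t)-\zeta$ is positive and

$$0=\gamma(t,\hat x(t))\ge-2\varepsilon-\sqrt\varepsilon\,d+d^2/2.$$

So $d<4\sqrt\varepsilon$, and $0<\partial_x\gamma(t,\hat x(t))<29\sqrt\varepsilon$.

Suppose that conditions 1–3 hold. Condition 2 gives $u=0$, so $\lambda>0$. It also gives $v_2=0$ a.e. on the interval. Condition 3 then yields

$$v_1(t)=\frac{\lambda}{\partial_x\gamma(t,\hat x(t))}>\frac{\lambda}{29\sqrt\varepsilon}$$

a.e. on the interval. Since $\varepsilon$ is arbitrary, $v_1\notin L_\infty$. □

In the following examples $T=1$.

**Example 13.** *The hypotheses of [1, Theorem 6] do not imply its conclusion.* Let $n=m=k=1$ and

$$f=-x,\qquad h_1=(1+t)x,\qquad g_1=tx.$$

The global maximizer is $\hat x=0$, and $x\equiv1$ satisfies the Slater condition of [1]. The linearized system (S) of [1] consists of the functions $x$, $-3x/2$ and $-tx$. Only the first attains their maximum for $x\ge1$, and only the second for $x\le-1$. So the regularity condition [1, Definition 5] holds with $\bar x=0$, $R=\alpha=1$ and $e=\operatorname{sign}x$.

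Condition 3 with $\lambda=1$ forces $v(t)=(1-u)/t-u$. This function is unbounded if $u\ne1$ and negative if $u=1$. Condition (ND) correctly excludes the example, since $g_1(t,\cdot)\to0$ as $t\to0$.

**Example 14.** *Condition (ND) can hold where the usual qualifications fail in a stable way.* Let $n=2$, $I=\emptyset$, $t_0=1/2$ and

$$f=-x_2,\qquad g_1=x_2,\qquad g_2=x_1^2-x_2-(t-t_0).$$

Then $\hat x(t)=\big(\sqrt{\max\{t-t_0,0\}},\,0\big)$ is a global maximizer. Each constraint alone satisfies (a). For $t<t_0$ only $g_1$ is active. For $t>t_0$, both functions are negative at $(0,(t_0-t)/2)$. At $t=t_0$ the Mangasarian–Fromovitz condition fails, but (b) holds for $S=\{1,2\}$. Thus Theorem 9 applies, and indeed $\lambda=1$, $v\equiv(1,0)$ is a bounded multiplier.

The same $\hat x$ is a global maximizer for the nonconvex $C^1$ integrand $-x_2-|x_1|^{3/2}$. For this integrand, stationarity forces $v_2(t)=\frac34(t-t_0)^{-1/4}$ for $t>t_0$. Hence every qualification that yields bounded multipliers for all $C^1$ objectives fails at $\hat x$. By [8, Theorem 3.1], this includes AKKT-regularity.

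For every small $(a,c)$, an affine change of variables and a positive rescaling of the first constraint bring $g^{a,c}$ back to the same form, with $t_0$ near $1/2$. So these qualifications fail along a feasible function for a whole open set of perturbations.

**Example 15.** *The linear term $\langle a,x\rangle$ cannot be omitted from Theorem 10.* Let $\psi\in C^\infty(\mathbb R)$ be convex, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Take $n=1$, $I=\emptyset$ and

$$f=-x,\qquad g_1=\psi(x)-t+\tfrac12,\qquad g_2=x+1.$$

Let $a=0$, let $c$ be small, and put $t_0=1/2-c_1$. The global maximizer equals $c_2-1$ for $t\le t_0$. For $t>t_0$ it is the positive root of $\psi(x)=t-t_0$. There $v_1(t)=\lambda/\psi'(\hat x(t))$ with $\lambda>0$, and this tends to infinity as $t\downarrow t_0$.

## 4. CONCLUSION

For nonsmooth convex data, maximizers of (P) have bounded multipliers under the nondegeneracy condition (ND), which allows the Mangasarian–Fromovitz condition to fail. When the phase constraints are $2/3$-Hölder in time, (ND) holds for almost every affine perturbation, and no smaller exponent guarantees bounded multipliers for almost every perturbation. Condition (ND) is only a sufficient condition. A natural next question is to describe exactly the pairs $(\gamma,x)$ for which the conclusion of Lemma 3 holds.
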